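\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,babel,amsmath,amsthm,amssymb,braket}
\usepackage[numbers]{natbib}
\theoremstyle{definition}
\newtheorem*{defn*}{Definition}
\theoremstyle{plain}
\newtheorem*{assumption*}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Bh}{\operatorname{Bh}}
\newcommand{\St}{\operatorname{St}}

\begin{document}
\title{Neural Network Ground State in Two Dimensions: A Logarithmic Barrier in Every Product Basis under Exponential LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The performance of a neural quantum state depends on the basis, and rotating individual spins is a standard remedy when it is poor. We show that this remedy has a limit. We construct real, gapped, finite-range Hamiltonians, not translation invariant, for $N$ spins on a square lattice of side $L$. Their ground states are tensor networks of constant bond dimension. Assume that noisy codewords of some good linear code are exponentially hard for circuits to tell from random strings, a fixed-matrix form of learning parity with noise (LPN). Then, in every product basis, every network whose amplitudes are computed by a circuit of size $S$, with $N\le S\le2^{\sqrt L}$, misses the ground state energy by at least $(\log S)^{-1-o(1)}$ per spin. This holds for any architecture and optimizer, even if the phases are supplied for free, and the exponent is sharp. Without any complexity assumption, we treat infinitely wide log-amplitude networks with analytic kernels. Their error at training time $t$ is at least of order $(\Lambda+\log Nt)^{-7}$ in every product basis, provided that one spin flip changes the log-modulus by at most $\Lambda$ and that $\Lambda+\log Nt\le L^{1/4}$.
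\end{abstract}

\section*{I. Introduction}

A neural quantum state (NQS) \citep{carleo} is a wave function
\begin{equation}
\ket\psi=\sum_{\sigma\in\{-1,1\}^N}\psi_\sigma\ket\sigma
\end{equation}
whose amplitudes are the outputs of a network, trained to minimize $\braket E=\braket{\psi|H|\psi}/\braket{\psi|\psi}$. Unlike a tensor network, such an ansatz singles out a product basis $\ket\sigma$. The choice matters in practice, most visibly for Hamiltonians with a sign problem \citep{szabo,westerhout,park}.

Kol-Namer and Goldstein \citep{kng} explained this through the neural tangent kernel (NTK) \citep{jacot}. They found that an infinitely wide network favors simple sign structures, and called the effect the sign bias. They proposed optimizing the local basis before training, considered Stochastic Reconfiguration (SR) as another cure, and noted that matrix product states have no such bias. Basis optimization has since been developed further \citep{walshness}. In parallel, power laws relating accuracy to computational effort have been observed \citep{rende} and derived for wide networks in solvable cases \citep{lotric}. This suggests a hopeful picture: for a gapped lattice model, a suitable basis, architecture and optimizer should make the error fall as a power of the cost.

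We show that the picture fails in the worst case. We give two-dimensional gapped Hamiltonians for which the error per spin falls only logarithmically, \emph{whichever product basis is used}. Theorem 1 covers all networks with efficiently computable amplitudes and determines the rate up to powers of $\log\log S$. It rests on a cryptographic assumption. Theorem 2 needs no such assumption and covers the NTK limit with analytic kernels, as long as the spin-flip ratios are bounded.

Earlier obstructions are of a different kind. Gao and Duan \citep{gao} found a two-dimensional ground state whose amplitudes in one fixed basis are hard to compute. Yang et al.\ \citep{yang} related representability to the entanglement left after measuring part of the system, and we use this viewpoint. Refs.~\citep{wang,walshness} bound the depth of particular architectures through the Walsh spectrum, and Ref.~\citep{walshness} minimizes the resulting measure over product bases. These results concern approximation of the whole wave function. A variational calculation asks for much less, namely a small energy per spin. Energy densities are the subject of the no low-energy samplable states conjecture \citep{glg}, which concerns a fixed basis and has no geometric constraint. We know of no earlier energy bound that holds on a lattice, for all architectures, and in all product bases.

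Several ingredients are borrowed. Distributions that are easy to generate and hard to evaluate go back to Ref.~\citep{kearns}. Local indistinguishability was used as an obstacle to learning in Ref.~\citep{kumar}. Long-range entanglement that survives noisy measurements appears in Refs.~\citep{rbh,bgkt}. Our planar version follows the usual pattern of concatenation and sparse errors \citep{shor,abo,gacs}, written in the language of normal graphs \citep{forney}. What we add is a way to make an \emph{arbitrary} product basis act as a slightly noisy copy of a prescribed one, and a reduction that tolerates the excitations of a low-energy state.

Sec.~II gives the definitions and the assumption. Sec.~III constructs the Hamiltonians, and Sec.~IV states the results. Sec.~V discusses basis optimization and other ans\"atze, and Sec.~VI concludes. The proofs are in the Appendix.

\section*{II. General framework and definitions}

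\subsection*{II.A Neural Networks}

A \emph{product basis} is a choice of an orthonormal basis of $\mathbb C^2$ for each spin. It may be complex, may vary from spin to spin, and may be chosen with full knowledge of $H$. The Born distribution in that basis is $P_\psi(\sigma)=|\psi_\sigma|^2/\braket{\psi|\psi}$. Throughout, $\log$ has base two.

\begin{defn*}
\emph{Size} -- A nonzero state has size at most $S$ in a given basis if a Boolean circuit with at most $S$ wires, on input $\sigma$, either reports correctly that $\psi_\sigma=0$ or outputs an integer within $1$ of $\log|\psi_\sigma|$.
\end{defn*}

The definition asks nothing about phases, normalization, sampling, or how the weights were found. A network evaluated in finite precision defines a state whose size is polynomial in the cost of one forward pass. This includes restricted Boltzmann machines, convolutional and recurrent networks, and transformers.

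In the NTK limit we let the network output the log-modulus, as is common in practice:
\begin{equation}
\ln|\psi_\sigma|=f_0(\sigma)+\langle\theta-\theta_0,\varphi(\sigma)\rangle .\label{eq:lazy}
\end{equation}
The NTK is $\Theta_{\sigma\sigma'}=\langle\varphi(\sigma),\varphi(\sigma')\rangle$. The initial function $f_0$ is a centered Gaussian whose covariance is the conjugate kernel (CK). The phase may be any smooth function of $\theta$.

We call a kernel \emph{analytic} if the following holds for some constant $\alpha$ and every $k$. The kernel is a sum of two positive semidefinite kernels, the range of the first consists of polynomials in $\sigma$ of degree at most $k$, and the diagonal of the second is at most $N^\alpha e^{-k/\alpha}$. An example is $\sum_jc_j(\sigma\cdot\sigma'/N)^j$ with $c_j\ge0$ decaying exponentially, as for fully connected erf networks of fixed depth.

\subsection*{II.B Many-Body Spin Hamiltonians}

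We use an $L\times L$ square lattice of cells, each containing a constant number $b$ of spins, so $N=bL^2$. Every term of $H$ acts on one cell or on two neighboring cells. The ground state energy will be zero, and the error per spin is
\begin{equation}
\varepsilon(\psi)=\braket E/N .
\end{equation}

\subsection*{II.C Noisy Codewords}

Call a linear code $\C\subset\F^m$ \emph{good} if its dimension is at most $m/10$, its distance is at least $0.3m$, and the distance of $\C^\perp$ is at least $m/100$. By the Gilbert--Varshamov union bound, a random code of dimension $\lfloor m/10\rfloor$ is good with probability tending to one. A \emph{noisy codeword} is a uniform element of $\C$ whose bits are flipped independently with probability $\pi_1=1/20$. We put $\pi_0=19/20$.

\begin{assumption*}[Exponential LPN]
There are $\gamma>0$ and good codes $\C_m\subset\F^m$, for all large $m$, such that no circuit of size $2^{\gamma m}$ distinguishes a noisy codeword of $\C_m$ from a uniform string with advantage $2^{-\gamma m}$ or more.
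\end{assumption*}

This is LPN \citep{bfkl} with linearly many samples, and random codes are the natural candidates. The circuit may depend on the code, as in decoding with preprocessing \citep{bruck}. The assumption is therefore stronger than the version in which the code is part of the input. We know of no subexponential attack on it.

\section*{III. The Model and Its Properties}

\subsection*{III.A Forcing a Basis}

For two distributions write $\Bh(P,P')=\sum\sqrt{PP'}$. Let
\[
\ket{\chi_0}=\ket{000},\qquad\ket{\chi_1}=\tfrac1{\sqrt3}\left(\ket{100}+\ket{010}+\ket{001}\right).
\]

\begin{lem}\label{lem:force}
For every $\eta>0$ there is a $\kappa$ such that, in every product basis, the Born distributions of $\ket{\chi_0}^{\otimes\kappa}$ and $\ket{\chi_1}^{\otimes\kappa}$ have $\Bh\le\eta$. In particular, the maximum likelihood guess of $z$ from a measurement of $\ket{\chi_z}^{\otimes\kappa}$ errs with probability at most $\eta$ for either $z$.
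\end{lem}

We encode a qubit by
\begin{equation}
\ket z\mapsto\ket{\beta_z}=\ket z\otimes\ket{\chi_z}^{\otimes\kappa}.\label{eq:beta}
\end{equation}
The first spin is the \emph{marker} and the others are its \emph{helpers}. Any product measurement of the helpers reveals the marker almost perfectly. We also need an encoding that reveals a noisy version of $z$ and hides the noise. With $\ket{\alpha_e}=(\ket{\beta_0}+(-1)^e\ket{\beta_1})/\sqrt2$, it is the isometry
\begin{equation}
J\ket z=\sum_{e\in\F}\sqrt{\pi_e}\,\ket{\alpha_e}\otimes\ket{\beta_{z+e}} .\label{eq:J}
\end{equation}

\subsection*{III.B Constraint Graphs}

A \emph{constraint graph} $\N$ is a finite graph with some dangling edges, called \emph{terminals}. Each node is of \emph{equality} or \emph{parity} type. An \emph{assignment} puts a bit on every edge.

Each node $v$ has a space $V_v$ of allowed values on its edges: the constant vectors for an equality node, and the vectors of even weight for a parity node. The \emph{syndrome} at $v$ is the class of the incident bits modulo $V_v$, and $v$ is \emph{violated} if its syndrome is nonzero. The dual graph $\N^*$ exchanges the two types, which replaces $V_v$ by $V_v^\perp$.

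We say that $\N$ is \emph{drawn} if its nodes have degree at most three and sit on $\mathbb Z^2$, at most two per point, with adjacent nodes on equal or neighboring points. Distances are measured in the maximum norm.

The next proposition says that a code can be wired into the plane in a way that survives a constant density of faults. For a set $\Phi$ of faulty nodes, $B(\Phi)$ records the damage left in the bulk and $D(\Phi)$ records the spoiled terminals.

\begin{prop}\label{prop:graph}
There are absolute constants $A,p_*>0$ with the following property. For large $m$ and every good code $\C\subset\F^m$, there is a drawn graph $\N$ with $m$ terminals in a square of side $m(\log m)^A$. It comes with increasing maps $B$ and $D$. They take a set $\Phi$ of nodes to a subset of an index set of size at most $2m^2$ and to a set of terminals, respectively, and satisfy the following.
\begin{enumerate}
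\item[(i)] Each event $i\in B(\Phi)$ or $t\in D(\Phi)$ depends only on the part of $\Phi$ in an associated window. Each window meets at most $A$ windows.
\item[(ii)] If nodes belong to $\Phi$ independently with probability at most $p\le p_*$, then $\Pr[i\in B(\Phi)]\le m^{-3}$ and $\Pr[t\in D(\Phi)]\le Ap$.
\item[(iii)] For each $r\ge0$ there is a set $\mathcal A_r$ of at most $(17m^2)^{2r}$ cosets of $\C$, with $\mathcal A_0=\{\C\}$, such that the following holds. Suppose that $|B(\Phi)|,|B(\Phi')|\le r$ and that an assignment violates only nodes in $\Phi\cup\Phi'$. Then its terminal values, after changes inside $D(\Phi)\cup D(\Phi')$, lie in a member of $\mathcal A_r$. The same holds for $\N^*$ with $\C^\perp$ in place of $\C$.
\end{enumerate}
\end{prop}

\subsection*{III.C The Hamiltonian}

Fix good codes $\C_m$ for all large $m$, and a number $0<\delta\le1/40$. The constant $\eta$ of Lemma~\ref{lem:force} is chosen in App.~B as a function of $\delta$.

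A \emph{patch of scale $m$} is built from the graph of Proposition~\ref{prop:graph}, with one cell for each lattice point. Put a Bell pair $\ket{\rm Bell}=(\ket{00}+\ket{11})/\sqrt2$ on every edge, one qubit at each end. The free half of a terminal edge is a \emph{terminal qubit}, and it stays in the cell of its node. All other spins are ancillas in the state $\ket0$. Then apply the following real unitaries inside the cells.

At a node $v$, the operators $Z^h$ with $h\in V_v^\perp$ and $X^g$ with $g\in V_v$ commute and have a real, nondegenerate joint eigenbasis. Rotate this basis to the computational one. The resulting string $x_v$ of at most three bits lists the syndrome of the $Z$ values in $\N$ and the syndrome of the $X$ values in $\N^*$. Encode each of these bits by Eq.~\eqref{eq:beta}, using a unitary on the helpers controlled by the marker.

Encode each terminal qubit by a real unitary extension of $J$. We call the spins on which this unitary acts a \emph{terminal group}.

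Let $U$ be the product of all these unitaries, and define
\begin{equation}
H=U\Big[\sum_{\rm edges}\big(1-\ket{\rm Bell}\bra{\rm Bell}\big)+\sum_{\rm ancillas}\ket1\bra1\Big]U^\dagger .\label{eq:H}
\end{equation}
To include all scales, cut the lattice into horizontal bands of heights $\lfloor L/2j^2\rfloor$. For $j$ above a fixed constant, pack band $j$ with as many patches of scale $2^j$ as fit. All remaining spins are idle ancillas. The resulting Hamiltonian $H_L$ has the following properties.
\begin{enumerate}
\item It is a sum of at most $N$ real commuting projectors of finite range.
\item Its ground state is unique, has energy zero, and is separated by a gap $1$.
\item The ground state is prepared by a circuit of constant depth. In every product basis it is a projected entangled pair state (PEPS) of constant bond dimension.
\item For large $L$ and every power of two $m$ between a constant and $L^{3/4}$, there are at least $cN/(m^2(\log m)^{2A+2})$ patches of scale $m$. Different patches act on disjoint spins.
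\end{enumerate}
Here and below, constants depend only on $\delta$, and on $\gamma$ or $\alpha$ where these appear. They never depend on the basis or the state.

\section*{IV. Main Results}

The proofs for this section are in Apps.~B and C.

\subsection*{IV.A Arbitrary Architectures}

\begin{thm}\label{thm:main}
Assume exponential LPN, and build $H_L$ from the codes of the assumption with $\delta=\min(\gamma/3,1/40)$. There is a constant $A'$ such that for all large $L$ and all $N\le S\le2^{\sqrt L}$, every state that has size at most $S$ in some product basis satisfies
\[
\varepsilon(\psi)\ \ge\ \frac1{\log S\,(\log\log S)^{A'}} .
\]
\end{thm}

Thus a network of polynomial size leaves a total excess energy of at least $N/(\log N)^{1+o(1)}$. The exponent of $\log S$ cannot be improved.

\begin{prop}\label{prop:upper}
For large $L$, every product basis, and $N^2\le S\le2^{\sqrt L}$, there is a state of size at most $S$ with $\varepsilon(\psi)=O(1/\log S)$.
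\end{prop}

The state in Proposition~\ref{prop:upper} is obtained by cutting the lattice into blocks of side about $\log S$ and contracting each block by brute force. Under the assumption, no network in any product basis improves on its error by more than a power of $\log\log S$.

Some complexity assumption is unavoidable in Theorem~\ref{thm:main}. The ground state amplitudes can be computed to exponential precision with a $\#\mathrm P$ oracle, so the conclusion implies that $\#\mathrm P$ has no circuits of polynomial size.

\subsection*{IV.B The NTK Limit}

For the remaining results, $H_L$ is built from any family of good codes and any $\delta\le1/40$. No hardness is assumed.

\begin{thm}\label{thm:degree}
Let $L$ be large, and let $k,\Lambda\ge1$ satisfy $k+\Lambda\le L^{1/3}$. Suppose that in some product basis $\ln|\psi_\sigma|$ is finite, lies uniformly within $1$ of a polynomial of degree at most $k$, and changes by at most $\Lambda$ under any single spin flip. Then, whatever the phases are,
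\[
\varepsilon(\psi)\ge c\,(k+\Lambda)^{-7}.
\]
\end{thm}

The polynomial need not be geometrically local, and it may have any number of terms.

\begin{cor}\label{cor:ntk}
Let $L$ be large. Train the model \eqref{eq:lazy}, with analytic NTK and CK, by gradient flow of $\braket E$ in any product basis. With probability at least $1-2^{-N}$ over the initialization, the following holds for all $t,\Lambda\ge1$ with $\Lambda+\log Nt\le L^{1/4}$. If at time $t$ single spin flips change $\ln|\psi_\sigma|$ by at most $\Lambda$, then
\[
\varepsilon(\psi_t)\ge c\,(\Lambda+\log Nt)^{-7}.
\]
The same holds for SR with diagonal shift $0<\epsilon\le1$, with $t$ replaced by $t/\epsilon$ in the condition and in the bound.
\end{cor}

\subsection*{IV.C The Mechanism}

Fixing some inputs of a network does not increase its size or its degree. Physically, it amounts to measuring those spins. Fix all spins except the terminal groups of one patch. By Lemma~\ref{lem:force}, the measurement reveals the node syndromes with a small error rate, whatever the basis is. By Proposition~\ref{prop:graph}, the terminals are then left close to a superposition of few shifted copies of $\sum_{z\in\C}\ket z$.

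The Born distribution of the terminal groups therefore resembles that of noisy codewords. It occupies an exponentially small part of the space, and the size of an amplitude tells whether a string lies in that part. Under the assumption, a small circuit cannot tell this. A low-degree polynomial cannot tell it either, because the code is locally indistinguishable from uniform noise.

One excitation costs only $O(\log m)$ bits of uncertainty about the shift. A patch of area about $m^2$ must therefore hold about $m$ excitations, which gives an error of about $1/m$ per spin with $m\sim\log S$.

\section*{V. Basis Optimization and General Ans\"atze}

Refs.~\citep{kng,walshness} propose figures of merit to be optimized over single-spin rotations. Theorem~\ref{thm:main} bounds the outcome of every such procedure, including joint training of the basis and the network. It also excludes, under its assumption, any scaling law $\varepsilon\le\mathrm{poly}(N)\,S^{-\nu}$ valid for all gapped two-dimensional models. This does not conflict with power laws for particular models, or at late times for fixed $N$ \citep{rende,lotric}.

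The proofs use only the moduli $|\psi_\sigma|$. A separate sign network, or even an oracle for the phases, does not help. This agrees with the numerical finding that amplitudes can be the hard part of a non-stoquastic ground state \citep{park}.

The comparison with tensor networks in Ref.~\citep{kng} becomes a conditional separation. A PEPS of constant bond dimension represents our ground state exactly in every product basis, and its local observables are easy to compute. What is expensive is to provide individual amplitudes, as variational Monte Carlo requires. Ans\"atze whose amplitudes involve an intractable sum, such as deep Boltzmann machines \citep{gao}, are not restricted by our bounds.

\section*{VI. Conclusions and Future Outlook}

We have constructed gapped two-dimensional models in which no product basis makes neural quantum states converge quickly. Under exponential LPN, the best error per spin at size $S$ is $(\log S)^{-1+o(1)}$ for $N^2\le S\le2^{\sqrt L}$. For analytic kernels in the NTK limit, a polylogarithmic lower bound holds with no complexity assumption, given the stated bound on spin-flip ratios.

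The results have clear limits. The Hamiltonians are engineered, are not translation invariant, and have a very large constant number of spins per cell. We claim nothing about the Heisenberg or Hubbard models. The obstruction survives all single-spin rotations, but the many-spin rotation $U$ removes it, so it is not intrinsic in the sense of constant-depth circuits \citep{hastings}. We have not removed the parameter $\Lambda$ from Theorem~\ref{thm:degree}, and Corollary~\ref{cor:ntk} does not cover ReLU kernels. It would be interesting to find a translation invariant example, and to learn whether some topological phase resists all basis changes of constant depth.

\section*{Appendix}

\subsection*{App. A Proofs for Sec. III}

\begin{proof}
Lemma~\ref{lem:force}: Measure the three spins along unit vectors $n_1,n_2,n_3$, and suppose that $\chi_0$ and $\chi_1$ give the same distribution. The mean outcomes of spin $i$ are $n_i^z$ and $n_i^z/3$, so $n_i^z=0$. The correlations of spins $i\ne j$ are then $0$ and $\frac23n_i\cdot n_j$. This would give three mutually orthogonal unit vectors in a plane, which is impossible.

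Hence $\Bh<1$ in every product basis, and by compactness $\Bh$ is bounded away from $1$. It is multiplicative over copies, which gives $\kappa$. Either error probability of the maximum likelihood guess is at most $\sum\min(P,P')\le\Bh(P,P')$.
\end{proof}

Put $f=2\cdot33^2$. In a drawn graph, any set of more than $f$ nodes contains two nodes at distance greater than $16$.

\begin{lem}\label{lem:step}
There is an absolute integer $\lambda\ge2$ such that every drawn graph $\N$ has a drawn graph $\hat\N$, with the same terminals, satisfying the following. For a node $v$ of $\N$ at the point $p$, let its \emph{zone} be the set of nodes of $\hat\N$ within distance $4\lambda$ of $\lambda p$.
\begin{enumerate}
\item Every node of $\hat\N$ lies in a zone. A terminal attached to $v$ is attached in $\hat\N$ within distance $2\lambda$ of $\lambda p$.
\item Every assignment of $\hat\N$ induces an assignment of $\N$. In it, $v$ is satisfied if its zone has at most $2f$ violated nodes, and a terminal at $v$ keeps its value if the zone has none. The same holds for $\hat\N^*$ and $\N^*$.
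\end{enumerate}
\end{lem}

\begin{proof}
\emph{Stacking.} Let $q=4f+1$. For any constraint graph $\mathcal M$, define $\St\mathcal M$ as follows. Replace each node $v$ by $q$ copies $(v,i)$ of the same type. Replace each edge $e$ by a clique of $q$ equality nodes $(e,i)$, and join $(e,i)$ to $(v,i)$ for each endpoint $v$ of $e$. If $e$ is a terminal, attach the new terminal to $(e,1)$.

Designate one endpoint of each edge $e$. Place the clique of $e$ at the position of that endpoint, and the copies of $v$ at the position of $v$. Let $y_{e,i}$ be the bit on the edge from $(e,i)$ to the copy of the designated endpoint. We use two ways of passing to $\mathcal M$.

(a) Given an assignment of $\St\mathcal M$, give $e$ the majority value of the $y_{e,i}$. Suppose that at most $2f$ nodes are violated among the copies of $v$ and the cliques of its edges. Then for more than $q/2$ indices $i$, the node $(v,i)$ and all nodes $(e,i)$ with $e\ni v$ are satisfied. Two satisfied nodes of one clique carry the same bit, because they are adjacent. So the majority values are the bits seen by a satisfied copy $(v,i)$, and $v$ is satisfied.

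(b) Given an assignment of $(\St\mathcal M)^*$, in which the cliques consist of parity nodes, give $e$ the value $\sum_iy_{e,i}$. If the clique of $e$ is satisfied, adding its constraints shows that the corresponding sum at the other end has the same value. Charge the copies of $v$ to $v$, and charge the clique of a non-terminal edge to its undesignated endpoint. The constraints are linear, so a node of $\mathcal M^*$ is satisfied whenever all nodes charged to it are satisfied. Hence distinct violated nodes of $\mathcal M^*$ have distinct violated nodes of $(\St\mathcal M)^*$ within distance $1$ of them.

In both (a) and (b), a terminal keeps its value if its clique is satisfied.

Set $\N'=\St\N$ and $\N''=(\St(\N'^*))^*$. Pass from $\N''$ to $\N$ by (b) and then (a). Pass from $\N''^*$ to $\N^*$ by (a) and then (b). In either case, a violated node at $p$ requires more than $2f$ violated nodes of the doubly stacked graph within distance $2$ of $p$. A changed terminal requires at least one.

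\emph{Layout.} The edges of $\N''$ have length at most $1$. Its degrees and its number of nodes per point are bounded in terms of $q$. Give each edge the position of one of its endpoints. For a large absolute $\lambda$, we can greedily color the nodes, and separately the edges, with colors $\mathrm{col}\in\{0,\dots,\lambda-1\}$, so that two nodes, or two edges, within distance $2$ have different colors.

Replace a node $v$ at $(p_1,p_2)$ by a horizontal path in row $\lambda p_2+\mathrm{col}(v)$, covering the columns from $\lambda(p_1-1)$ to $\lambda(p_1+2)-1$. Replace an edge $e$ at $(p_1,p_2)$ by a vertical path in column $\lambda p_1+\mathrm{col}(e)$, running between the rows of its two endpoints. Join its two ends to the horizontal paths at the same points. Attach a terminal directly to the horizontal path of its node, in the column given by the same formula.

The coloring makes the horizontal paths disjoint and the vertical paths disjoint, and it gives different columns to the edges at one node. So the result $\hat\N$ is drawn.

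Let each vertical path belong to one endpoint of its edge. Every node $v$ of $\N''$ has then become a tree lying within distance $2\lambda$ of $\lambda p$, and we give all nodes of this tree the type of $v$. The edges of $\N''$ correspond to the edges between trees, together with the terminals. Restrict assignments to these edges. If all nodes of a tree are satisfied, then so is $v$, both in the graph and in its dual. Combining this with the stacking step proves the lemma.
\end{proof}

\begin{proof}
Proposition~\ref{prop:graph}: Let $n=\dim\C$, and let $\C$ be the image of an $m\times n$ matrix $G$. We start from a crossbar. For $i\le n$, put a path of equality nodes on the points $(1,i),\dots,(m,i)$. For $j\le m$, put a path of parity nodes on $(j,1),\dots,(j,n+1)$, and attach terminal $j$ to its last node. Join the two nodes at $(j,i)$ if $G_{ji}=1$. This graph is drawn and has at most $2m^2$ nodes.

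The terminal vectors of its assignments without violations are exactly the elements of $\C$. Those of its dual lie in $\C^\perp$. To see this, take one such assignment of each graph and add their inner products over all nodes. Each summand vanishes, and each internal edge is counted twice, so the terminal vectors are orthogonal.

Let $l=\lceil\log\log m^3\rceil$. Let $\N_l$ be the crossbar, obtain $\N_j$ from $\N_{j+1}$ by Lemma~\ref{lem:step}, and set $\N=\N_0$. It fits in a square of side $(m+16)\lambda^l\le m(\log m)^A$.

Given $\Phi$, set $B_0=\Phi$. Let $B_{j+1}$ consist of the nodes of $\N_{j+1}$ whose zone contains more than $f$ nodes of $B_j$. Put $B(\Phi)=B_l$. Let $t\in D(\Phi)$ if, for some $j<l$, the zone of the node of $\N_{j+1}$ carrying $t$ meets $B_j$. Both maps are increasing.

(i) For a node of $\N_j$ at $p$, membership in $B_j$ depends only on the part of $\Phi$ within distance $4\lambda+\dots+4\lambda^j\le8\lambda^j$ of $\lambda^jp$. The rescaled position of a terminal moves by at most $4\lambda^l$ over all levels. So we may take as windows the balls of radius $12\lambda^l$ around the rescaled positions in the crossbar. Each meets a bounded number of the others.

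(ii) Let $Q=2(8\lambda+1)^2$, which bounds the size of a zone, and put $p_*=1/2Q^2$. Membership in $B_j$ is independent for two nodes at distance greater than $16$. By the choice of $f$, the probabilities of membership in $B_j$ are therefore bounded by $p_j$, where $p_0=p$ and $p_{j+1}=Q^2p_j^2$. Thus $p_l\le2^{-2^l}\le m^{-3}$. Also $p_{j+1}\le p_j/2$, so $\Pr[t\in D(\Phi)]\le Q\sum_jp_j\le2Qp$.

(iii) Apply Lemma~\ref{lem:step} $l$ times. By induction, the induced assignment of $\N_j$ violates only nodes in $B_j(\Phi)\cup B_j(\Phi')$. Indeed, a node of the next level outside both of its sets has at most $2f$ violations in its zone. Terminals outside $D(\Phi)\cup D(\Phi')$ never change.

We arrive at an assignment of the crossbar with at most $2r$ violated nodes. It has at most $(1+16m^2)^{2r}$ possible syndrome patterns. The pattern determines the terminal vector modulo $\C$, since the difference of two assignments with the same pattern has no violations. Let $\mathcal A_r$ be the set of cosets so obtained. The dual case is identical.
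\end{proof}

\subsection*{App. B The State of the Terminals}

Let $h$ be the binary entropy. Choose $0<\delta_1\le1/1600$ with $12\delta_1+2h(2\delta_1)\le\delta$. Then choose
\[
\eta\le\min\{10^{-5},\ p_*/3,\ \delta_1/(10^4A)\}\quad\text{with}\quad(1+\eta)^3\le2^{\delta/2}.
\]
This fixes $\kappa$ and $b$. In this appendix we fix a product basis and a patch of large scale $m$.

Let $\ket\C$ be the normalized uniform superposition over $\C=\C_m$. The terminal groups have an orthonormal basis $\ket{a,a^*,u}$, obtained by applying their encoding unitaries to $X^aZ^{a^*}\ket\C\otimes\ket u$. Here $a$ is a coset of $\C$, $a^*$ is a coset of $\C^\perp$, both with fixed representatives, and $u$ is a computational basis state of the ancillas in the groups. A group is \emph{excited} if its part of $u$ is nonzero. On $X^aZ^{a^*}\ket\C$, measuring all $Z$ gives an element of $a$, and measuring all $X$ gives an element of $a^*$.

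A \emph{short list} is a set of at most $2^{\delta m}$ of these basis vectors, each with at most $m/\log m$ excited groups. We write $\Pi$ for the projector onto its span.

\begin{lem}\label{lem:list}
Let $\psi$ be a unit vector on the patch with energy $E$. Measure all spins outside the terminal groups in the product basis, and let $\phi$ denote the normalized conditional state.
\begin{enumerate}
\item[(a)] There is a constant $c_1>0$ such that, if $E\le c_1m/\log m$, some outcome and some short list have $\|\phi-\Pi\phi\|\le1/10$.
\item[(b)] Some outcome and some short list have $\|\phi-\Pi\phi\|^2\le4E+O(1/m)$. Moreover, all vectors of this list have $u=0$, and up to phases they arise from one of them by Pauli operators on at most $m/400$ terminal qubits.
\end{enumerate}
\end{lem}

\begin{proof}
Consider an auxiliary experiment. Measure the helpers of the nodes in the given basis, and let $\tilde x$ be the maximum likelihood guesses of their markers. Measure these markers in the computational basis, obtaining $x$. Measure the terminal groups in the basis $\ket{a,a^*,u}$.

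The three measurements act on different spins. The law of $(\tilde x,a,a^*,u)$ is therefore unchanged if the markers and the idle spins are measured in the given basis instead. It suffices to construct a list from $\tilde x$ and to bound the probability that it misses $(a,a^*,u)$. That probability is the average of $\|\phi-\Pi\phi\|^2$ over the outcomes.

\emph{The list.} Let $r=\delta_1m/\log m$ in case (a) and $r=0$ in case (b). Call a set $\Phi$ of nodes \emph{light} if $|B(\Phi)|\le r$ and $|D(\Phi)|\le\delta_1m$. Call a coset $a$ \emph{plausible} if some assignment of $\N$ has its terminal vector in $a$ and has the syndromes given by $\tilde x$ outside a light set. Define plausible $a^*$ in the same way with $\N^*$. The list consists of the triples with $a$ and $a^*$ plausible and with at most $r$ excited groups.

For two plausible cosets, the difference of the two assignments violates only nodes in a union of two light sets. By Proposition~\ref{prop:graph}(iii), the cosets differ by a member of $\mathcal A_r$ plus a vector of weight at most $2\delta_1m$. For large $m$ there are thus at most $2^{5\delta_1m+h(2\delta_1)m}$ plausible $a$, and the same bound holds for $a^*$. There are at most $(1+2^bm)^r\le2^{2\delta_1m}$ choices of $u$. So the list is short. For $r=0$, any two of its vectors differ by a Pauli operator of weight at most $4\delta_1m\le m/400$.

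\emph{Excited Bell pairs.} Let $\Psi$ be a smallest set of nodes such that some assignment of $\N$, with terminal vector in $a$, has the syndromes given by $x$ outside $\Psi$. Its size is a function of $a$ and of the $\N$-syndromes in $x$.

After undoing $U$, these are functions of the $Z$ values of the Bell pair qubits. We may therefore compute the law of $|\Psi|$ by measuring all those values. Give each edge the value of one of its two qubits, using the terminal qubit for a terminal. Each pair whose two values disagree spoils the syndrome of at most one node. Since $(1-ZZ)/2\le1-\ket{\rm Bell}\bra{\rm Bell}$, we get $\mathbb E|\Psi|\le E$.

Using $XX$, the analogous set $\Psi^*$ for $\N^*$ has $\mathbb E|\Psi^*|\le E$. The expected number of excited groups is also at most $E$.

\emph{Wrong guesses.} Let $\Phi=\{v:\tilde x_v\ne x_v\}$. The true $a$ is plausible if $\Phi\cup\Psi$ is light, and the true $a^*$ is plausible if $\Phi\cup\Psi^*$ is light.

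Let $F$ be the projector onto one of the events $i\in B(\Phi)$ or $t\in D(\Phi)$. Let $\Pi_0$ project onto the common kernel of the terms of $H$ that belong to the helpers of the nodes in its window. On the range of $\Pi_0$, conditionally on $x$, these helpers are in the product state prescribed by Eq.~\eqref{eq:beta}. The nodes of the window then lie in $\Phi$ independently, each with probability at most $3\eta$.

Both $F$ and $\Pi_0$ are block diagonal in $x$. Proposition~\ref{prop:graph}(ii) thus bounds $\|F\Pi_0\|^2$ by $m^{-3}$ for the first kind of event and by $3A\eta$ for the second. Furthermore,
\[
\|F\psi\|^2\le2\|F\Pi_0\|^2+2\braket{\psi|1-\Pi_0|\psi},
\]
and the last expectation is at most the energy of those helper terms. Each node lies in at most $A$ windows, so adding $\Psi$ changes at most $A|\Psi|$ of the events. Summing over the events gives
\[
\mathbb E|B(\Phi\cup\Psi)|\le4/m+3AE,\qquad\mathbb E|D(\Phi\cup\Psi)|\le6A\eta m+3AE,
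\]
and likewise for $\Psi^*$.

For (a), take $c_1$ small. By Markov's inequality, each of the four conditions for lightness, and the condition on $u$, fails with probability at most $1/500$. The total is at most $1/100$.

For (b), first let $\psi$ be the ground state $g$ of the patch. Then $u=0$, and $\Psi$ and $\Psi^*$ are empty. The set $\Phi$ can be coupled inside a set that contains each node independently with probability $3\eta$. For that set, $B$ is nonempty with probability at most $2/m$. By Proposition~\ref{prop:graph}(i) and (ii), $|D|$ has mean at most $\delta_1m/2$ and variance $O(m)$. Chebyshev's inequality shows that the list fails with probability $O(1/m)$.

For general $\psi$, the gap gives $\|\psi-g\|^2\le2E$ after a choice of phase. The failure event is a projector, so its probability is at most $4E+O(1/m)$.
\end{proof}

Write $w=(w_1,\dots,w_m)$ for the outcomes on the terminal groups, and $P_{a,a^*,u}$ for the Born distribution of $\ket{a,a^*,u}$.

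\begin{lem}\label{lem:channel}
There are distributions $\Gamma_j(w_j|z)$, for $z\in\F$, bounded below by a constant $c_2>0$, with the following properties. Let $\mu_a$ be the output law of $\prod_j\Gamma_j$ on a uniform element of $a$ with independent flips of probability $\pi_1$. Let $\nu=\prod_j\nu_j$ be its output law on a uniform string.
\begin{enumerate}
\item[(a)] If at most $m/\log m$ groups are excited, then $P_{a,a^*,u}\le2^{\delta m}\mu_a+R$ for some $R\ge0$ with $\sum_wR(w)\le2^{-m/6}$.
\item[(b)] $\Bh(\mu_a,\nu)\le2^{-m/6}$.
\item[(c)] The Born distribution of $J^{\otimes m}(2^{-m}I)J^{\dagger\otimes m}$ is at most $2^{\delta m}\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $w_j=(y,y')$ for the outcomes on the two factors in Eq.~\eqref{eq:J}, and let $M_j(w_j|z)=\braket{w_j|J|z}$. Put $\varrho(y)=(|\beta_0(y)|+|\beta_1(y)|)/\sqrt2$. Then $|\alpha_e(y)|\le\varrho(y)$, and $1\le\sum_y\varrho(y)^2\le1+\eta$ by Lemma~\ref{lem:force}. Hence
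\begin{equation}
|M_j(w_j|z)|\le\varrho(y)\sum_e\sqrt{\pi_e}\,|\beta_{z+e}(y')| .\label{eq:M}
\end{equation}
Let $\Gamma_j(\cdot|z)$ be the normalization of
\[
\varrho(y)^2\big(|\beta_z(y')|^2+|\beta_0(y')\beta_1(y')|\big)+\eta2^{-b}.
\]
A group has at most $b$ spins, so the total mass of this expression is at most $(1+\eta)^3$. This gives $c_2$. Put $W_j(w_j|z)=\sum_e\pi_e\Gamma_j(w_j|z+e)$. From Eq.~\eqref{eq:M} we get
\begin{gather}
|M_j(w_j|z)|^2\le(1+\eta)^3W_j(w_j|z),\label{eq:dom}\\
\sum_{w_j}|M_j(w_j|0)M_j(w_j|1)|\le(1+\eta)\big(2\sqrt{\pi_0\pi_1}+\eta\big)\le\tfrac12 .\label{eq:cross}
\end{gather}
Averaging Eq.~\eqref{eq:dom} over $z$ proves (c).

For (a), start with $u=0$. Then
\[
P_{a,a^*,0}(w)=\frac1{|\C|}\Big|\sum_{z\in a}\pm\prod_jM_j(w_j|z_j)\Big|^2 .
\]
By Eq.~\eqref{eq:dom}, the diagonal terms add up to at most $2^{\delta m/2}\mu_a(w)$. By Eq.~\eqref{eq:cross}, the absolute values of the other terms have total mass at most $|\C|\,2^{-0.3m}\le2^{-m/5}$.

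Now suppose that $d\le m/\log m$ groups are excited. The state differs from the previous one by a unitary on these groups. So $P_{a,a^*,u}(w)$ is at most the marginal of $P_{a,a^*,0}$ on the other groups. The corresponding marginal of $\mu_a$ is at most $c_2^{-d}\mu_a(w)$. The mass of the remainder grows by a factor of at most $2^{bd}$. Both factors are $2^{o(m)}$, which proves (a).

For (b), under $\Gamma_j(\cdot|z)$ the maximum likelihood guess based on the helpers in $y'$ equals $z$ with probability at least $(1-\eta)(1+\eta)^{-3}\ge1-4\eta$. Hence $\Bh(\Gamma_j(\cdot|0),\Gamma_j(\cdot|1))\le4\sqrt\eta$. Subadditivity of the square root gives
\[
\Bh(W_j(\cdot|z),\nu_j)\le\frac{\sqrt{\pi_0}+\sqrt{\pi_1}}{\sqrt2}\,(1+4\sqrt\eta)\le0.86 .
\]
Using it once more, $\Bh(\mu_a,\nu)\le|\C|^{1/2}\,0.86^m\le2^{-m/6}$.
\end{proof}

\begin{lem}\label{lem:test}
Suppose that a unit vector $\phi$ satisfies $\|\phi-\Pi\phi\|\le1/10$ for a short list. Let $T=\{w:P_\phi(w)\ge2^{m/10}\nu(w)\}$. Then $\nu(T)\le2^{-m/10}$ and $P_\phi(T)\ge0.89$. Moreover, $\mu_a(T)\ge2^{-2\delta m-1}$ for some coset $a$.
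\end{lem}

\begin{proof}
The first bound follows from $\sum_wP_\phi(w)=1$. Put $\phi'=\Pi\phi$. By Lemma~\ref{lem:channel}, each vector of the list has
\[
\sum_w\sqrt{P_{a,a^*,u}\,\nu}\le2^{\delta m/2-m/6}+2^{-m/12}\le2^{1-m/12}.
\]
Therefore $\sum_w\sqrt{\nu(w)}\,|\phi'(w)|\le2^{1+\delta m-m/12}$. Outside $T$ we have $|\phi(w)|\le2^{m/20}\sqrt{\nu(w)}$. Since $\delta\le1/40$,
\[
P_\phi(T^c)=\langle\phi,1_{T^c}(\phi-\phi')\rangle+\langle\phi,1_{T^c}\phi'\rangle\le0.1+2^{1-m/120}\le0.11 .
\]
It follows that $\|1_T\phi'\|^2\ge(\sqrt{0.89}-0.1)^2>0.7$. By Cauchy--Schwarz, $|\phi'(w)|^2$ is at most the sum of $P_{a,a^*,u}(w)$ over the list. By Lemma~\ref{lem:channel}(a), the sum of $2^{\delta m}\mu_a(T)$ over the list is then at least $0.7-2^{\delta m-m/6}\ge1/2$. The list has at most $2^{\delta m}$ members, which gives the last claim.
\end{proof}

\subsection*{App. C Proofs for Sec. IV}

We use the following observation twice. Suppose that a patch has energy at most $E$ in a state of the whole lattice, and measure all spins outside the patch in the product basis. The conditional energies of the patch average to its original energy, so for some outcome the conditional state has energy at most $E$. If Lemma~\ref{lem:list} is applied to that state, the amplitudes of $\phi$ are, up to normalization, those of the original state with all other inputs fixed.

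\begin{proof}
Theorem~\ref{thm:main}: Let $m$ be the least power of two with $2^{\gamma m}\ge S^2$. Then $m=\Theta(\log S)$, and $m\le L^{3/4}$ for large $L$.

Suppose that some patch of scale $m$ has energy at most $c_1m/\log m$. The observation above and Lemmas~\ref{lem:list}(a) and \ref{lem:test} give a state $\phi$, a set $T$, and a coset $a$ with $\mu_a(T)\ge2^{-2\delta m-1}$.

Fix the other inputs of the circuit for $\psi$. It then gives $\log P_\phi(w)$ up to a fixed additive constant and an error of at most $2$. The constant can be hardwired to within $1$ using $O(S)$ bits. The quantity $\log\nu(w)$ is a sum of $m$ bounded terms, which can be tabulated to precision $1/m$. So a circuit of size $O(S)+\mathrm{poly}(m)$ recognizes a set $T'$ with
\[
T\subset T'\subset\{w:P_\phi(w)\ge2^{m/10-10}\nu(w)\}.
\]

Choose $a_0\in a$. Given $z\in\F^m$, draw $w_j$ from $\Gamma_j(\cdot|z_j+a_{0,j})$ for each $j$, and accept if $w\in T'$. If $z$ is a noisy codeword, then $w$ has law $\mu_a$. If $z$ is uniform, then $w$ has law $\nu$. The advantage is at least
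\[
2^{-2\delta m-1}-2^{10-m/10}\ge2^{-3\delta m}\ge2^{-\gamma m}.
\]
The sampling can be done by drawing in advance one outcome for each $j$ and each value of $z_j$. By averaging, some fixed choice of these $2m$ outcomes has at least the same advantage. Hardwiring it gives a deterministic circuit of size $O(S)+\mathrm{poly}(m)\le S^2\le2^{\gamma m}$. This contradicts the assumption.

Every patch of scale $m$ therefore has energy greater than $c_1m/\log m$. All terms of $H_L$ are nonnegative, so Property 4 gives $\varepsilon(\psi)\ge cc_1/(m(\log m)^{2A+3})$. This implies the theorem.
\end{proof}

\begin{proof}
Proposition~\ref{prop:upper}: Divide the lattice into blocks of at most $\ell\times\ell$ cells. Before applying $U$, replace every Bell pair that joins two blocks by $\ket{00}$. This costs energy $O(N/\ell)$. The state is now a product over blocks, and in any product basis each factor is a PEPS of constant bond dimension.

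Round the tensors to $O(\ell^2)$ bits, so that each block state changes by at most $2^{-\ell}$ in norm. Each term of $H_L$ meets at most two blocks, so the energy changes by $O(N2^{-\ell})$.

Row-by-row contraction gives each block amplitude exactly, including its phase, with $2^{O(\ell)}$ bit operations. Adding the logarithms of the moduli, each to precision $1/4N$, and rounding gives a circuit of size $N2^{O(\ell)}\mathrm{polylog}\,N$. Since $N\le\sqrt S$, this is at most $S$ when $\ell$ is a small constant multiple of $\log S$.
\end{proof}

\begin{proof}
Theorem~\ref{thm:degree}: Let $m$ be the least power of two above $C_0(k+\Lambda^2)$, where $C_0>200$ is a large constant. Then $m\le L^{3/4}$ for large $L$. Suppose that a patch of scale $m$ has energy at most $1/(C_0\Lambda^2)$.

The observation above and Lemma~\ref{lem:list}(b) give a state $\phi$ and a short list with
\[
\vartheta:=\|\phi-\Pi\phi\|=O\big(C_0^{-1/2}\Lambda^{-1}\big).
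\]
In particular $\vartheta\le1/10$ when $C_0$ is large. Let $F=\log(P_\phi/\nu)$. Coarse-graining the relative entropy to the set $T$ of Lemma~\ref{lem:test} gives
\begin{equation}
\mathbb E_{P_\phi}F\ge0.089m-1 .\label{eq:lowerF}
\end{equation}

Let $\hat\phi=\Pi\phi/\|\Pi\phi\|$. We can write $\hat\phi=J^{\otimes m}\mathcal O\ket s$, where $\ket s=X^aZ^{a^*}\ket\C$ for one member of the list. Here $\mathcal O$ is a combination of at most $2^{\delta m}$ distinct Pauli operators of weight at most $m/400$, and its coefficients form a unit vector. Thus $\bar\rho=2^{-m}\mathcal O\mathcal O^\dagger$ is a density matrix, and $\bar\rho\le2^{\delta m}2^{-m}I$.

Let $\bar P$ be the Born distribution of $\bar\rho$ after encoding by $J^{\otimes m}$. By Lemma~\ref{lem:channel}(c), $\bar P\le2^{2\delta m}\nu$. Jensen's inequality gives
\begin{equation}
\mathbb E_{\bar P}F\le\log\sum_w\bar P(w)\frac{P_\phi(w)}{\nu(w)}\le2\delta m\le0.05m .\label{eq:upperF}
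\end{equation}

Both $\C$ and $\C^\perp$ have distance at least $m/100$. Every nontrivial stabilizer of $\ket s$ therefore has at least this weight, and $\ket s$ is maximally mixed on any smaller set of qubits.

Let $O$ act on at most $k<m/200$ terminal qubits. Each term in the expansion of $\mathcal O^\dagger O\mathcal O$ acts on fewer than $m/100$ qubits, so
\[
\braket{s|\mathcal O^\dagger O\mathcal O|s}=\operatorname{Tr}(\bar\rho\,O).
\]
Hence $P_{\hat\phi}$ and $\bar P$ have exactly the same marginals on any $k$ groups. The function $\log\nu$ is a sum of functions of single groups. By hypothesis, $F$ is therefore within $3$ of a sum of functions of at most $k$ groups, and
\[
|\mathbb E_{P_{\hat\phi}}F-\mathbb E_{\bar P}F|\le6 .
\]

Finally, $P_\phi$ and $P_{\hat\phi}$ are within total variation distance $\vartheta$. One spin flip changes $F$ by $O(\Lambda)$, since $\nu_j\ge c_2$. The oscillation of $F$ is thus $O(\Lambda m)$. Together with Eqs.~\eqref{eq:lowerF} and \eqref{eq:upperF}, this yields
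\[
0.039m\le7+O(\vartheta\Lambda m)=7+O(C_0^{-1/2}m),
\]
which is false for large $C_0$.

So every patch of scale $m$ has energy greater than $1/(C_0\Lambda^2)$. Since $m=O((k+\Lambda)^2)$, Property 4 gives $\varepsilon(\psi)\ge c(k+\Lambda)^{-7}$, after adjusting $c$.
\end{proof}

\begin{proof}
Corollary~\ref{cor:ntk}: Along gradient flow, $\|\dot\theta\|^2=-d\braket E/dt$. Since $0\le\braket E\le N$, Cauchy--Schwarz gives $\|\theta_t-\theta_0\|^2\le Nt$.

The second term in Eq.~\eqref{eq:lazy} thus has norm at most $\sqrt{Nt}$ in the reproducing kernel Hilbert space of $\Theta$. Split $\Theta$ as in Sec.~II.A. This term is then a polynomial of degree at most $k$ plus a function bounded by $(Nt\,N^\alpha e^{-k/\alpha})^{1/2}$. The bound is at most $1/2$ for some $k=O(\log Nt)$.

Splitting the CK at a degree $k_0$ writes $f_0$, in law, as a polynomial of degree at most $k_0$ plus a centered Gaussian function with variance at most $N^\alpha e^{-k_0/\alpha}$ at each point. Except with probability $2^{-N}$, all $2^N$ values of the latter lie within $2\sqrt N$ standard deviations of zero. They are then at most $1/2$ in absolute value, for some $k_0=O(\log N)$. Theorem~\ref{thm:degree} now applies with degree $O(\log Nt)$.

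For SR, $\dot\theta=-(\mathsf S+\epsilon)^{-1}\nabla\braket E$ with $\mathsf S\ge0$. Hence $\epsilon\|\dot\theta\|^2\le-d\braket E/dt$, and the same argument applies with $t/\epsilon$ in place of $t$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{carleo} G. Carleo and M. Troyer, ``Solving the quantum many-body problem with artificial neural networks,'' Science \textbf{355}, 602 (2017).
\bibitem{szabo} A. Szab\'o and C. Castelnovo, ``Neural network wave functions and the sign problem,'' Phys. Rev. Research \textbf{2}, 033075 (2020).
\bibitem{westerhout} T. Westerhout, N. Astrakhantsev, K. S. Tikhonov, M. I. Katsnelson, and A. A. Bagrov, ``Generalization properties of neural network approximations to frustrated magnet ground states,'' Nat. Commun. \textbf{11}, 1593 (2020).
\bibitem{park} C.-Y. Park and M. J. Kastoryano, ``Expressive power of complex-valued restricted Boltzmann machines for solving nonstoquastic Hamiltonians,'' Phys. Rev. B \textbf{106}, 134437 (2022).
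\bibitem{kng} H. Kol-Namer and M. Goldstein, ``Neural network ground state from the neural tangent kernel perspective: The sign bias,'' arXiv:2411.03980 (2024).
\bibitem{jacot} A. Jacot, F. Gabriel, and C. Hongler, ``Neural tangent kernel: Convergence and generalization in neural networks,'' in \emph{NeurIPS} (2018).
\bibitem{walshness} N. Paul, K. Chen, J. K. Jiang, H. Zhao, and D. Luo, ``Walshness: an intrinsic neural-network representability metric for quantum states,'' arXiv:2610.00505 (2026).
\bibitem{rende} R. Rende, A. Sinibaldi, L. L. Viteritti, R. Wiersema, A. Georges, and G. Carleo, ``Scaling laws for neural-network quantum states,'' arXiv:2606.02794 (2026).
\bibitem{lotric} T. Lotri\v{c}, S. A. Parameswaran, and A. Pandey, ``Theory of scaling laws for lazy training dynamics of neural quantum states,'' arXiv:2612.35604 (2026).
\bibitem{gao} X. Gao and L.-M. Duan, ``Efficient representation of quantum many-body states with deep neural networks,'' Nat. Commun. \textbf{8}, 662 (2017).
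\bibitem{yang} T.-H. Yang, M. Soleimanifar, T. Bergamaschi, and J. Preskill, ``When can classical neural networks represent quantum states?'' arXiv:2410.23152 (2024).
\bibitem{wang} T. Wang, ``Expressibility of neural quantum states: a Walsh-complexity perspective,'' arXiv:2604.03294 (2026).
\bibitem{glg} S. Gharibian and F. Le Gall, ``Dequantizing the quantum singular value transformation: Hardness and applications to quantum chemistry and the quantum PCP conjecture,'' arXiv:2111.09079 (2021).
\bibitem{kearns} M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie, ``On the learnability of discrete distributions,'' in \emph{STOC} (1994).
\bibitem{kumar} T. A. Kumar, Y. Zou, A.-R. Negari, R. G. Melko, and T. H. Hsieh, ``Unlearnable phases of matter,'' arXiv:2602.11262 (2026).
\bibitem{rbh} R. Raussendorf, S. Bravyi, and J. Harrington, ``Long-range quantum entanglement in noisy cluster states,'' Phys. Rev. A \textbf{71}, 062313 (2005).
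\bibitem{bgkt} S. Bravyi, D. Gosset, R. K\"onig, and M. Tomamichel, ``Quantum advantage with noisy shallow circuits,'' Nat. Phys. \textbf{16}, 1040 (2020).
\bibitem{shor} P. W. Shor, ``Scheme for reducing decoherence in quantum computer memory,'' Phys. Rev. A \textbf{52}, R2493 (1995).
\bibitem{abo} D. Aharonov and M. Ben-Or, ``Fault-tolerant quantum computation with constant error rate,'' SIAM J. Comput. \textbf{38}, 1207 (2008).
\bibitem{gacs} P. G\'acs, ``Reliable computation with cellular automata,'' J. Comput. Syst. Sci. \textbf{32}, 15 (1986).
\bibitem{forney} G. D. Forney, Jr., ``Codes on graphs: Normal realizations,'' IEEE Trans. Inf. Theory \textbf{47}, 520 (2001).
\bibitem{bfkl} A. Blum, M. Furst, M. Kearns, and R. J. Lipton, ``Cryptographic primitives based on hard learning problems,'' in \emph{CRYPTO} (1993).
\bibitem{bruck} J. Bruck and M. Naor, ``The hardness of decoding linear codes with preprocessing,'' IEEE Trans. Inf. Theory \textbf{36}, 381 (1990).
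\bibitem{hastings} M. B. Hastings, ``How quantum are non-negative wavefunctions?'' J. Math. Phys. \textbf{57}, 015210 (2016).
\end{thebibliography}

\end{document}
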